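# Online Learning with Ranking Feedback: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who sees only a Plackett–Luce ranking of the actions she proposes can sometimes, but not always, attain sublinear regret. The main result of Liu, Chen, Fan, Farina, Ozdaglar and Zhang (2026) describes this boundary through three lower bounds and four upper bounds. We give short, self-contained proofs of all seven. The upper bounds are proved for the original algorithms, with the same black-box oracles and with equal or better rates. They follow from one exponential-moment calculation and one deterministic identity for running means. The same two facts give regret $\tilde O(T^{13/14})$ under bandit time-average feedback with no assumption on the variation of the utilities. This answers a question of Liu et al. in the model of their upper bounds.

## 1 Introduction

In online learning, a learner chooses actions against an arbitrary sequence of utilities and competes with the best fixed action. The classical algorithms read the utilities as numbers. A person who supplies the feedback, however, may only be willing to put a few options in order.

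Liu et al. (2026) studied what can be learned from such orderings. In their model the ranking reflects either the current utilities (**InstUtil Rank**) or their running means (**AvgUtil Rank**). It covers either all actions (full information) or a sample of them (bandit feedback). Their main result, summarized in their Table 1, gives a hardness theorem and a regret guarantee for each of the four cases.

In this paper, we reprove every entry of that table. We keep their algorithms, since these are part of the statements, and replace the analysis. No result of their paper is used.

**Contributions.** Table 1 compares the statements. The proofs become shorter in three ways.

1. *The comparisons in a window need not be counted.* The original analysis bounds their number and then the deviation of their mean. This leaves a side condition to be checked in each application. We use one exponential moment, which needs no side condition and allows adaptive sampling. The classical exponential race replaces their induction on multisets.
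2. *Totals are easier to track than means.* A running mean moves at a speed that depends on the time and on a random count. The original analysis treats the two feedback settings separately, using harmonic sums and a lemma on visit frequencies. After multiplication by the count, the drift has a deterministic bound that is the same at all times and in both settings.
3. *Symmetry gives hardness.* In the first two lower bounds, one random instance makes every algorithm earn essentially zero in expectation. It remains only to compute what the best action earns.

The second point also shows why the variation assumption enters the bandit time-average case, and how to remove it (Theorem 9).

| Lower bound | Liu et al. | This paper |
|---|---|---|
| InstUtil, both settings | $\Omega(T)$ for $\tau\le 0.1$ | same, and for every fixed $\tau$ (Thm. 1) |
| AvgUtil, full information, $\tau\le O(\frac1{T\log T})$ | $\tilde\Omega(T')$ for some $T'\ge T$ | $\Omega(T/\log T)$ at $T'=T$ (Thm. 2) |
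| AvgUtil, bandit, $\tau\le O(\frac1{\log T})$ | $\Omega(T)$ | same (Thm. 3) |

| Regret in excess of the oracle's | Liu et al. | This paper |
|---|---|---|
| InstUtil, full information | $P^{1/3}T^{2/3}\ell^{1/3}$ | same (Thm. 5) |
| InstUtil, bandit | $P^{1/5}T^{4/5}\ell$ | $P^{1/5}T^{4/5}\ell^{1/2}$ (Thm. 5) |
| AvgUtil, full information | $LT^{5/3}\ell$ | $LT^{5/3}\ell^{1/3}$ (Thm. 7) |
| AvgUtil, bandit | $Tx^{1/3}\ell^2\,\mathrm{polylog}\,T$ | $T\min\{1,x\}^{1/2}\ell$ (Thm. 8) |

*Table 1. Here $\tau$ is the temperature, $P$ the variation, $L$ the stability of the oracle, and $x=LT^{5/6}P^{1/2}$. The factor $\ell$ is of order $\log(T/\delta)$, where $\delta$ is the failure probability.*

## 2 Related Work

**Ranking and comparison feedback.** The ranking model is due to Luce (1959) and Plackett (1975). Its description by exponential clocks, or equivalently by Gumbel noise, is classical (Yellott, 1977). Maran et al. (2024) introduced bandits in which the learner sees a ranking of empirical means, and proved an adversarial lower bound. Barakat (2026) studies purely ordinal comparisons in continuous games, under a different notion of regret.

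**Techniques from online learning.** Exponential moments with sampling indicators are a standard way to handle a random sample size, for example in Garivier and Moulines (2011). The balance between window length and variation is familiar from Besbes et al. (2014). Theorem 9 combines importance weighting (Auer et al., 2002) with batching (Arora et al., 2012). Lower bounds from fair random walks go back to Cover (1965). Ours also uses the discrete Tanaka identity and Wald's argument.

**Recent work by Liu et al. (2026).** The model, the estimator, the algorithms of Theorems 5, 7 and 8, and the plan of comparing them with a numeric oracle are theirs. So are the ideas behind the hard instances: the nonlinearity of the logistic map, dyadic excursions, and an empirical mean that is too heavy to move. We know of no other proof of their results.

## 3 Preliminaries

The action set $\mathcal A$ has $A\ge2$ elements, and $\mu$ is the uniform distribution on it. We write $\|\cdot\|$ for the sup norm and $\operatorname{clip}$ for projection onto $[-1,1]$. Fix a horizon $T\ge2$ and $\delta\in(0,1)$, and put $\ell=\log(5AT/\delta)$. Constants in the upper bounds depend only on $A$ and $\tau$.

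### 3.1 Online Learning

In round $t$ the learner chooses a distribution $\pi_t$ on $\mathcal A$. The environment chooses $u_t\in[-1,1]^{\mathcal A}$, possibly depending on the past. The external regret is
$$R^{\rm ext}=\max_\pi\sum_{t=1}^T\langle u_t,\pi-\pi_t\rangle .$$
As in Liu et al., a known reference action $a_0$ has $u_t(a_0)=0$ for all $t$. The only exception, both there and here, is the hard instance for bandit time-average feedback.

### 3.2 Oracles and Concentration

An oracle $\mathrm{Alg}$ maps finite sequences in $\mathbb R^{\mathcal A}$ to distributions on $\mathcal A$. Its regret on a sequence $v$ is
$$R(\mathrm{Alg},v)=\max_\pi\sum_t\langle v_t,\pi-\mathrm{Alg}(v_1,\dots,v_{t-1})\rangle .$$

We use two textbook inequalities (Hoeffding, 1963; Azuma, 1967).

* *Hoeffding's lemma.* If $X$ has mean zero and lies in an interval of length $b$, then $\mathbb Ee^{\theta X}\le e^{\theta^2b^2/8}$ for all real $\theta$.
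* *Azuma–Hoeffding.* A sum of $n$ martingale differences, each conditionally confined to an interval of length $b$, exceeds $b\sqrt{n\ell}$ with probability at most $e^{-\ell}$.

## 4 Online Learning with Ranking Feedback

Let $\mathcal F_t$ be the history up to and including the choice of $\pi_t$ and $u_t$. The learner next proposes a multiset $o_t$, in which action $a$ has multiplicity $c_t(a)\le A$.

With **full information**, $o_t=\mathcal A$. With **bandit feedback**, $o_t$ consists of $K\le A$ independent draws from $\pi_t$. The upper bounds need $K\ge2$, since a ranking of one item says nothing. The bandit regret $R$ is defined like $R^{\rm ext}$, with $c_t/K$ in place of $\pi_t$. By Azuma–Hoeffding,
$$R\le R^{\rm ext}+2\sqrt{T\ell}\qquad\text{except with probability }e^{-\ell}.\tag{1}$$

The learner observes only a Plackett–Luce ranking of $o_t$, with known temperature $\tau>0$ and scores $r_t$. Items are removed one at a time, and a remaining copy of $a$ is chosen with probability proportional to $e^{r_t(a)/\tau}$.

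* **InstUtil Rank.** The scores are $r_t=u_t$.
* **AvgUtil Rank.** The scores are $r_t(a)=S_t(a)/n_t(a)$, with $0/0=0$, where
$$n_t(a)=\sum_{s\le t}c_s(a),\qquad S_t(a)=\sum_{s\le t}c_s(a)u_s(a).$$
With full information, $n_t(a)=t$ and $S_t$ equals $U_t:=\sum_{s\le t}u_s$.

In both cases $r_t\in[-1,1]^{\mathcal A}$ is determined by $\mathcal F_t$ and $o_t$, and $r_t(a_0)=0$.

Give each copy of $a$ an independent exponential clock of rate $e^{r_t(a)/\tau}$. By memorylessness, the clocks ring in Plackett–Luce order. Looking at just two clocks gives
$$\mathbb P(\text{a given copy of }a\text{ precedes a given copy of }b\mid\mathcal F_t,o_t)=f\big(r_t(a)-r_t(b)\big),\tag{2}$$
where $f(y)=1/(1+e^{-y/\tau})$.

## 5 Hardness Results

All three results use two actions and a utility sequence fixed in advance. The proofs are in Appendix A.

**Theorem 1.** *Under InstUtil Rank, let $\tau>0$ and $h=\tanh\frac1{4\tau}$. With either kind of feedback, every algorithm has $\mathbb ER^{\rm ext}\ge h^2T/8$ on some sequence. With bandit feedback, the same sequence gives $\mathbb ER\ge h^2T/8$. For $\tau\le0.1$ the bound exceeds $T/9$.*

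The proof uses a random utility that has nonzero mean but turns every comparison into a fair coin. This utility changes constantly, which motivates the next assumption.

**Assumption 1 (variation).** $\sum_{t=2}^T\|u_t-u_{t-1}\|\le P$ for a known $P\in[1,2T]$.

Liu et al. measure variation in the Euclidean norm, which is at least as large. Their asymptotic bounds must also be read with $P\ge1$, as the formal versions in their appendices diverge when $P\to0$.

**Theorem 2.** *Under AvgUtil Rank with full information, let $\tau\le1/(2T\log T)$. Every algorithm has*
$$\mathbb ER^{\rm ext}\ge\frac{T}{2\log_2T+4}-2$$
*on some sequence of length $T$.*

Here the cumulative utility is a walk that travels far, although each step looks fair to someone who sees only the sign of the walk.

**Theorem 3.** *Under AvgUtil Rank with bandit feedback, let $K\in\{1,2\}$ and $\tau\le1/(16\log(16T))$. Every algorithm has $\mathbb ER\ge T/1024$ on some sequence of length $4T$.*

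An initial period of zero utilities gives some action many samples. Noticing a later improvement in that action then takes linearly many more.

## 6 Online Learning with InstUtil Rank Feedback

### 6.1 Utility Estimation

We recall the estimator of Liu et al. (their Algorithm 1). Fix $a\ne a_0$, and let $I_s$ indicate that $o_s$ contains both $a$ and $a_0$. When $I_s=1$, let $Y_s$ be the fraction of the $c_s(a)c_s(a_0)$ pairs of copies in which $a$ comes first. Otherwise let $Y_s=0$.

Let $W_t$ consist of the last $\min\{m,t\}$ rounds up to and including $t$. Let $\bar Y$ be the mean of $Y_s$ over those $s\in W_t$ with $I_s=1$. The estimate is
$$\tilde r_t(a)=\operatorname{clip}f^{-1}(\bar Y),$$
with $f^{-1}(0)=-\infty$ and $f^{-1}(1)=\infty$. It is $0$ if there is no such round, and $\tilde r_t(a_0)=0$.

Put $\kappa=4\tau\cosh^2\frac1{2\tau}$. The next result holds for both ranking models.

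**Theorem 4.** *Suppose that $\mathbb P(I_s=1\mid\mathcal F_s)\ge\rho>0$ for all $s$. For $t\ge m$ and $\lambda>0$, with probability at least $1-2e^{-\lambda}$,*
$$|\tilde r_t(a)-r_t(a)|\le\kappa\sqrt{\frac{\lambda}{\rho m}}+\max_{s\in W_t}|r_s(a)-r_t(a)|.\tag{3}$$

The proof, in Appendix B, clears the random denominator of $\bar Y$ before taking an exponential moment.

If each action is proposed independently with probability at least $p$, take $\rho=p^2$ and $\lambda=\log(2A/\delta)$. Since $\kappa\le\tau(e^{1/\tau}+1)^2$, a union bound recovers the estimation theorem of Liu et al. without their condition on $mp^4$.

Every algorithm below plays $\pi_t\ge\gamma\mu$. With full information we take $\gamma=0$ and $\rho=1$. With bandit feedback we take $\rho=(\gamma/A)^2$, a lower bound on the probability that the first two draws are $a$ and $a_0$.

Let $\mathcal E$ be the event that (3) holds with $\lambda=\ell$ for all $a$ and all $m\le t\le T$. It fails with probability at most $2ATe^{-\ell}$.

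### 6.2 Sublinear Regret

Algorithm 2 of Liu et al. passes the estimates to the oracle:
$$\pi_t=(1-\gamma)\,\mathrm{Alg}(\tilde r_1,\dots,\tilde r_{t-1})+\gamma\mu.\tag{4}$$
Their algorithms start from $\pi_1=\mu$. That choice adds at most $2$ to each bound below.

**Theorem 5.** *Under InstUtil Rank and Assumption 1, run (4) with any oracle. For suitable $m$ and $\gamma$, with probability at least $1-\delta$,*
$$R^{\rm ext}\le R(\mathrm{Alg},\tilde r)+O\big(P^{1/3}T^{2/3}\ell^{1/3}\big)\qquad\text{(full information)},$$
$$R\le R(\mathrm{Alg},\tilde r)+O\big(P^{1/5}T^{4/5}\ell^{1/2}\big)\qquad\text{(bandit)}.$$

The proof sums (3) over $t$; see Appendix C.

## 7 Online Learning with AvgUtil Rank Feedback

### 7.1 Utility Estimation

The learner knows the counts, so she can estimate the totals by $\tilde S_t(a)=n_t(a)\tilde r_t(a)$, with $\tilde S_0=0$. Throughout this section,
$$m=\big\lceil(T^2\ell/\rho)^{1/3}\big\rceil .$$

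**Lemma 6.** *On $\mathcal E$, with either kind of feedback, $\|\tilde S_t-S_t\|\le A(\kappa+2)m$ for all $0\le t\le T$.*

*Proof.* Fix an action and drop it from the notation. For $t<m$ the error is at most $2n_t\le2Am$. For $t\ge m$ and $s\in W_t$, the relations $n_sr_s=S_s$ and $n_tr_t=S_t$ give
$$n_t(r_t-r_s)=\sum_{s<i\le t}c_i(u_i-r_s).$$
This is at most $2Am$ in absolute value. Now multiply (3) by $n_t\le AT$, and use $T\sqrt{\ell/(\rho m)}\le m$. ∎

### 7.2 Full-Information Setting

Algorithm 3 of Liu et al. forms an estimate $w_t$ of $U_t/t$ and plays
$$\pi_{t+1}=(1-\gamma)\,\mathrm{Alg}(\underbrace{w_t,\dots,w_t}_{t\text{ copies}})+\gamma\mu.\tag{5}$$
It needs an oracle that is Lipschitz in the cumulative utility.

**Assumption 2 (stability).** For some $L\ge1/T$ and all sequences $v,v'$ of equal length at most $T$,
$$\|\mathrm{Alg}(v)-\mathrm{Alg}(v')\|_2\le L\Big\|\sum_sv_s-\sum_sv'_s\Big\|_2 .$$

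This includes their range $L=\Theta(T^{-c})$ with $0<c<1$.

**Theorem 7.** *Under AvgUtil Rank with full information and Assumption 2, run (5) with $w_t=\tilde r_t$. With probability at least $1-\delta$,*
$$R^{\rm ext}\le R(\mathrm{Alg},u)+O\big(LT^{5/3}\ell^{1/3}\big).$$

No variation bound is needed, because Lemma 6 already estimates $U_t$. See Appendix D.

### 7.3 Bandit Setting

Now $S_t$ records only the sampled utilities. Cut time into blocks of $M$ rounds, and let $N_j(a)$ be the number of copies of $a$ proposed in block $j$. The algorithm of Liu et al. uses (5) with
$$g_j(a)=\frac{\tilde S_{jM}(a)-\tilde S_{(j-1)M}(a)}{N_j(a)},\qquad w_t=\frac1k\sum_{j=1}^kg_j,\qquad k=\lfloor t/M\rfloor.\tag{6}$$
A quotient with zero denominator is read as $0$.

**Theorem 8.** *Under AvgUtil Rank with bandit feedback and Assumptions 1 and 2, run (5) and (6) with*
$$\gamma=\min\{1,\,LT^{5/6}P^{1/2}\}^{1/2},\qquad M=\Big\lceil\frac{8A\ell\,T^{5/6}}{\gamma\sqrt P}\Big\rceil .$$
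*With probability at least $1-\delta$,*
$$R\le R(\mathrm{Alg},u)+O(\gamma T\ell).$$
*In particular, the excess is $O\big(L^{1/3}T^{23/18}P^{1/6}\ell\big)$.*

The proof is in Appendix E, and it completes Table 1.

That proof uses variation only to compare a sampled mean over a block with the true mean. If the strategy is constant on the block, random sampling makes these close for any utilities. This suggests playing, throughout block $j$,
$$\pi^j=(1-\gamma)\,\mathrm{Alg}(v_1,\dots,v_{j-1})+\gamma\mu,\qquad v_j(a)=\operatorname{clip}\frac{\tilde S_{jM}(a)-\tilde S_{(j-1)M}(a)}{MK\pi^j(a)}.\tag{7}$$

**Theorem 9.** *Under AvgUtil Rank with bandit feedback, run (7) with any oracle, $\gamma=T^{-1/14}$ and $M=\lceil T^{6/7}\rceil$. Let $J=\lfloor T/M\rfloor$. Without Assumption 1 or 2, with probability at least $1-\delta$,*
$$R\le M\cdot R\big(\mathrm{Alg},(v_1,\dots,v_J)\big)+O\big(T^{13/14}\sqrt\ell\big).$$

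The proof is in Appendix F. Multiplicative weights has regret $O(\sqrt{J\log A})$ on any $J$ vectors in $[-1,1]^{\mathcal A}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With this oracle, $R=O(T^{13/14}\sqrt\ell)$. Liu et al. ask in their conclusion whether sublinear regret is possible in this setting, for constant $\tau$ and unrestricted variation.

## 8 Conclusion and Limitations

The four upper bounds of Liu et al. follow from Theorem 4 and Lemma 6, and each lower bound has a short direct proof. We have not revisited their applications to equilibrium computation, and we do not claim that the exponents are optimal. As in their work, the constants grow exponentially in $1/\tau$.

Under bandit time-average feedback, the normalization $u_t(a_0)=0$ is a real assumption. A time-dependent shift moves different empirical means by different amounts. Theorems 8 and 9 use this normalization, as does the original upper bound.

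## A Proofs for Section 5

We call the actions $a$ and $b$, and write utilities in that order. It suffices to give a random sequence independent of the learner, since some realization is then at least as bad as the average. On a fixed sequence, bandit feedback gives $\mathbb ER=\mathbb ER^{\rm ext}$.

### A.1 Proof of Theorem 1

Let $X_1,\dots,X_T$ be independent, equal to $1$ with probability $\frac{1+h^2}{3+h^2}$ and to $-\frac12$ otherwise. Since $2f(y)-1=\tanh\frac y{2\tau}$ and $\tanh\frac1{2\tau}=\frac{2h}{1+h^2}$, we have
$$\mathbb Ef(X_t)=\mathbb Ef(-X_t)=\frac12,\qquad \mathbb EX_t=\frac{h^2}{3+h^2}\ge\frac{h^2}4 .$$

Take an independent uniform sign $\xi$ and put $u_t=(\xi X_t,0)$. By (2), every comparison of $a$ with $b$ is a fair coin given $\xi$ and the earlier rounds. Hence $\pi_t$ is independent of $(\xi,X_t)$, and the learner earns $0$ in expectation.

The fixed action that is $a$ when $\xi=1$ and $b$ otherwise earns $T\,\mathbb EX_1/2\ge h^2T/8$ in expectation. ∎

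### A.2 Proof of Theorem 2

Build a walk $z_0=0,z_1,z_2,\dots$ from independent excursions. Each excursion picks a uniform direction and an independent height $H$, with $\mathbb P(H=2^k)=2^{-k-1}$ for $k\ge0$. It takes $H$ unit steps out and $H$ steps back. Put $u_t=(z_t-z_{t-1},0)$.

*Each step is fair, given the earlier signs of the walk.* This is clear for the first step of an excursion. Consider its $i$-th step, where $2^k<i\le2^{k+1}$. About $H$, the signs reveal only that $2H\ge i$, which means $H\ge2^k$. The step goes back exactly when $H=2^k$, and this has conditional probability $1/2$.

Suppose first that the ranking follows the sign of $z_t$, with a fair coin when $z_t=0$. Then the learner earns $0$ in expectation. The true score difference is $z_t/t$, so the true ranking can be coupled to differ from this one with probability at most $e^{-1/(T\tau)}\le T^{-2}$ per round. The two runs agree except with probability $1/T$. Hence the learner's true expected earnings are at most $2$.

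The best action earns $\max\{z_T,0\}$, whose mean is $\mathbb E|z_T|/2$ by symmetry. Let $N$ be the number of excursions begun in the first $T$ rounds. Summing the identity
$$|z_t|-|z_{t-1}|=\operatorname{sgn}(z_{t-1})(z_t-z_{t-1})+\mathbf 1\{z_{t-1}=0\}$$
and using fairness gives $\mathbb E|z_T|=\mathbb EN$.

These $N$ excursions cover all $T$ rounds, and whether an excursion is among them is independent of its own height. Therefore
$$T\le\mathbb EN\cdot\mathbb E\min\{2H,T\}=\mathbb EN\sum_{j\ge1}\min\{1,T2^{-j}\}\le(\log_2T+2)\,\mathbb EN .$$
The expected regret is at least $\mathbb EN/2-2$, which gives the claim. ∎

### A.3 Proof of Theorem 3

Give each proposed copy mass $1/K$. Let both utilities be $0$ in the first $T$ rounds. Name the actions so that, with probability at least $1/2$, action $b$ receives mass at least $T/2$ in these rounds.

Instance I continues with $(\frac14,0)$ for $3T$ rounds. Instance II is the same, except that $b$ has utility $1$ in the last $2T$ rounds.

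Let $Z$ be the mass of $b$ after round $T$. The regret in instance I is $Z/4$, so we may assume that $\mathbb EZ\le T/256$ there. Let $G$ be the event that $b$ has initial mass at least $T/2$ and that $Z\le T/32$. By Markov's inequality, $G$ has probability at least $3/8$ in instance I.

Along any sequence of proposals in $G$, both instances satisfy, for $t>2T$,
$$r_t(b)\le\frac{T/32}{T/2}=\frac1{16},\qquad r_t(a)\ge\frac18 .$$
The second bound holds because at least half of the mass of $a$ has utility $\frac14$.

Run both instances with the same randomness. In each, rank $a$ above $b$ when $r_t(a)-r_t(b)>\zeta_t$, where the $\zeta_t$ are independent with distribution function $f$. Except with probability $2Te^{-1/(16\tau)}\le\frac18$, we have $\zeta_t<\frac1{16}$ in all of the last $2T$ rounds. If also run I lies in $G$, then the two runs coincide, by induction on $t$.

So with probability at least $\frac14$, the learner earns at most $3T/4+Z\le T$ in instance II, while $b$ earns $2T$. She never earns more than $2T+T/4$. Her expected regret in instance II is therefore at least $\frac14T-\frac34\cdot\frac T4=T/16$. ∎

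## B Proof of Theorem 4

Put $\varepsilon=\sqrt{\lambda/(\rho m)}$. Since $\kappa\ge4\tau+1/\tau\ge4$, the claim is trivial unless $\varepsilon\le\frac12$. For each choice of sign, define
$$Z_s^\pm=I_s\big(\pm(Y_s-f(r_s(a)))-\varepsilon\big).$$

Condition on $\mathcal F_s$ and $o_s$. If $I_s=0$, then $e^{4\varepsilon Z_s^\pm}=1$. If $I_s=1$, then $Y_s\in[0,1]$ has mean $f(r_s(a))$ by (2). Hoeffding's lemma then bounds the mean of $e^{4\varepsilon Z_s^\pm}$ by $e^{-2\varepsilon^2}\le1-\varepsilon^2$.

Thus $\mathbb E[e^{4\varepsilon Z_s^\pm}\mid\mathcal F_s]\le1-\rho\varepsilon^2$, and Markov's inequality gives
$$\mathbb P\Big(\sum_{s\in W_t}Z_s^\pm\ge0\Big)\le(1-\rho\varepsilon^2)^m\le e^{-\lambda}.$$

Suppose that both sums are negative. Then $\sum_{s\in W_t}I_s>0$, and dividing by this number yields
$$f\Big(\min_{s\in W_t}r_s(a)\Big)-\varepsilon<\bar Y<f\Big(\max_{s\in W_t}r_s(a)\Big)+\varepsilon .$$
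Since $f'\ge1/\kappa$ on $[-1,1]$, the map $\operatorname{clip}\circ f^{-1}$ is nondecreasing and $\kappa$-Lipschitz on $[0,1]$. So $\tilde r_t(a)$ lies between $\min_sr_s(a)-\kappa\varepsilon$ and $\max_sr_s(a)+\kappa\varepsilon$, which gives (3). ∎

## C Proof of Theorem 5

Let $y_t=\mathrm{Alg}(v_1,\dots,v_{t-1})$ for any sequence $v$, and let $\pi_t=(1-\gamma)y_t+\gamma\mu$. For every distribution $\pi$,
$$\langle u_t,\pi-\pi_t\rangle\le\langle v_t,\pi-y_t\rangle+2\|u_t-v_t\|+2\gamma.\tag{8}$$

Take $v=\tilde r$ and sum over $t$, working on $\mathcal E$. The rounds $t<m$ have total estimation error at most $2m$. For the other rounds use (3), noting that each increment $\|u_s-u_{s-1}\|$ lies in at most $m$ windows. This gives
$$R^{\rm ext}\le R(\mathrm{Alg},\tilde r)+O\Big(T\sqrt{\ell/(\rho m)}+mP+\gamma T\Big).$$

With full information, take $m=\lceil(T/P)^{2/3}\ell^{1/3}\rceil$.

With bandit feedback, take $\gamma=(P/(2T))^{1/5}$ and $m=\lceil\gamma^{-4}\rceil$. Each of the three terms is then $O(\gamma T\sqrt\ell)$, as is the extra term from (1).

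The failure probability is at most $(2AT+1)e^{-\ell}\le\delta$. ∎

## D Proof of Theorem 7

For any choice of $w_t$ in (5), put $D=\max_{t<T}\|tw_t-U_t\|$. The comparator terms cancel in the difference of the two regrets. By Assumption 2 and $\|\cdot\|_2\le\sqrt A\,\|\cdot\|$,
$$R^{\rm ext}-R(\mathrm{Alg},u)=\sum_{t=1}^T\langle u_t,\mathrm{Alg}(u_1,\dots,u_{t-1})-\pi_t\rangle\le ALTD+2\gamma T.\tag{9}$$

With full information, $\gamma=0$ and $tw_t-U_t=\tilde S_t-S_t$. On $\mathcal E$, Lemma 6 gives $D=O(T^{2/3}\ell^{1/3})$. ∎

## E Proof of Theorem 8

The excess regret never exceeds $2T$, so assume $\gamma<1$. Then $\gamma^2=LT^{5/6}\sqrt P$.

Each round proposes $a$ with conditional probability at least $\gamma/A$, so $\mathbb Ee^{-N_j(a)}\le(1-\frac\gamma{2A})^M$ for every complete block. Since $P\le2T$, we have $\gamma M\ge4A\ell$. Markov's inequality now gives $N_j(a)\ge\gamma M/(4A)$ except with probability $e^{-\ell}$. Assume this for all $j$ and $a$, together with $\mathcal E$ and (1). The failure probability is at most $(3AT+1)e^{-\ell}\le\delta$.

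Let $\bar u_j$ be the mean of $u_s$ over block $j$, and let $P_j$ be the variation inside that block. With $S$ in place of $\tilde S$, the quotient $g_j(a)$ would be a weighted mean of the values $u_s(a)$ in the block, and so within $P_j$ of $\bar u_j(a)$. By Lemma 6,
$$\|g_j-\bar u_j\|\le P_j+O\big(m/(\gamma M)\big).$$

For $t<M$ we have $\|tw_t-U_t\|\le M$. For $t\ge M$, with $k=\lfloor t/M\rfloor$,
$$tw_t-U_t=\frac tk\sum_{j\le k}(g_j-\bar u_j)+\frac{t-kM}{kM}\,U_{kM}-(U_t-U_{kM}).$$
Here $t/k\le2M$, and each of the last two terms has norm at most $M$. Since $\sum_jP_j\le P$ and $m=O(\ell T^{2/3}/\gamma)$,
$$D=O\Big(MP+\frac{Tm}{\gamma M}\Big)=O\Big(\frac{\ell\,T^{5/6}\sqrt P}{\gamma}\Big)=O\Big(\frac{\gamma\ell}L\Big).$$

By (9), $R^{\rm ext}-R(\mathrm{Alg},u)=O(\gamma T\ell)$. This absorbs the term from (1), because $L\ge1/T$ gives $\gamma\ge T^{-1/12}$. The last claim of the theorem follows from $\min\{1,x\}^{1/2}\le x^{1/3}$. ∎

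## F Proof of Theorem 9

Fix $j\le J$ and $a$, and put $p=K\pi^j(a)\ge\gamma/A$. On block $j$, the variables $(c_s(a)-p)u_s(a)$ are martingale differences, each confined to an interval of length $A$. With $\bar u_j$ the block mean, their sum is
$$S_{jM}(a)-S_{(j-1)M}(a)-pM\bar u_j(a).$$
Its absolute value is at most $A\sqrt{M\ell}$, except with probability $2e^{-\ell}$. Assume this for all $j$ and $a$, together with $\mathcal E$ and (1). The failure probability is at most $(4AT+1)e^{-\ell}\le\delta$.

Here $m=O(T^{5/7}\ell^{1/3})$ and $\gamma M\ge T^{11/14}$. Clipping can only reduce the error, so Lemma 6 gives
$$\|v_j-\bar u_j\|=O\Big(\frac{m+\sqrt{M\ell}}{\gamma M}\Big)=O\big(\gamma\sqrt\ell\big).$$

Against a comparator $\pi$, block $j$ contributes exactly $M\langle\bar u_j,\pi-\pi^j\rangle$ to the external regret. Apply (8) to $\bar u_j$, $v_j$ and $\pi^j$, and sum over $j$. The complete blocks contribute at most $M\cdot R(\mathrm{Alg},v)+O(\gamma T\sqrt\ell)$. The remaining rounds add at most $2M$, and (1) adds $2\sqrt{T\ell}$. Both are $O(T^{13/14}\sqrt\ell)$. ∎
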